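\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ld}{\mathcal L}
\newcommand{\V}{\widetilde V}
\newcommand{\T}{\bm T}
\newcommand{\CP}{C_{\mathrm{PI}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[A Short Proof of Convergence for Attention and LoRA]{A Short Proof of Convergent Stochastic Training\\ for Multi-Headed Attention and LoRA}
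\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun, Kumar, Frangi, Mukherjee and Sun showed that mildly regularized regression losses for multi-head attention, and for LoRA on a shallow net, are Villani functions. For a log-amplified Frobenius penalty they also bounded the Poincar\'e constant independently of the head or data dimension, and concluded that a Langevin SDE minimizes the loss. We give one short proof for both models. The Villani condition reduces to the fact that a sum of coercive functions of separate variables is coercive. The Poincar\'e bound follows, with a smaller constant, by clipping the logarithm in the penalty from below. The attention theorem is recovered in full. So is the LoRA theorem, except that a step size linear in the target error is obtained only for analytic activations. We show that this linear dependence can fail for a smooth activation, and that it always holds up to a logarithm.
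\end{abstract}

\maketitle

\section{Introduction}

An attention head \cite{Vas17} sees its query and key matrices only through their product. Low-Rank Adaptation (LoRA) \cite{Hu22} likewise trains two factors of a single weight update. In both cases the unregularized loss is constant along unbounded sets, and it has no Gibbs measure. Sun, Kumar, Frangi, Mukherjee and Sun \cite{SKFMS26} proved that an arbitrarily small, slightly superquadratic penalty repairs this. For the penalized loss $\V$ they studied the SDE
\begin{equation}\label{eq:sde}
d\T_t=-\nabla\V(\T_t)\,dt+\sqrt s\,dB_t,
\end{equation}
which models SGD at step size $s$, and showed that it approaches the global minimum value for any data and any model size.

Their argument has two technical parts. The first verifies the Villani condition. It estimates the Jacobian and the Hessian tensor of the softmax, propagates these through the layer, and compares sums over the heads. A second computation handles LoRA.

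\begin{center}
\textbf{Q1: }\emph{Can the Villani condition be read off from the form of the loss, for both models at once?}
\end{center}

The second part bounds the Poincar\'e constant for the penalty $\norm x^2\log(1+\norm x^2)$. This penalty is not strongly convex at the origin. The authors therefore use a spectral gap theorem for radial log-concave measures, and cancel the dimension in it against a second-moment estimate.

\begin{center}
\textbf{Q2: }\emph{Is there a proof of the Poincar\'e bound in which the dimension never appears?}
\end{center}

We answer both questions affirmatively.

\subsection{Summary of Results}

The statement that we reprove is the following.

\begin{theorem}[{\bf Informal Statement of Convergence for Attention and LoRA}]
For multi-head attention, and for a depth-2 net under LoRA, the squared loss with any admissible radial penalty is a Villani function. With the log-amplified penalty, the Poincar\'e constant has an explicit bound that is free of the head dimensions (for attention) and of the data dimension (for LoRA). The SDE \eqref{eq:sde} then reaches expected excess loss $\epsilon$ in an explicit time. The step size may be taken proportional to $\epsilon$ for attention, and for LoRA with an analytic activation.
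\end{theorem}

The formal versions are Theorems~\ref{thm:villani} and~\ref{thm:sde}. Two observations shorten the proof.

\emph{Firstly,} each data loss is a function with bounded derivatives, evaluated at products of matrices. The chain rule then bounds the Villani expression below by $\sum_jg(\T_j)$, where $g$ is one coercive function of one head. No matrix calculus is needed, and large and small heads need not be distinguished.

\emph{Secondly,} for any $b>0$ the clipped penalty
\[
\norm x^2\max\bigl\{\log(1+\norm x^2),\ \log(1+b)\bigr\}
\]
is strongly convex and lies within $b^2/4$ of the original, in every dimension. This replaces both the radial spectral gap theorem and the moment estimate.

One point calls for a correction. To pass from mixing to optimization, \cite{SKFMS26} quote from \cite{SSJ23} that the excess loss at equilibrium is $O(s)$. That estimate is false for general smooth Villani functions, even for LoRA losses (Proposition~\ref{prop:counter}). We quote instead the classical asymptotics of Laplace integrals with analytic phase. These cover attention and every activation listed in \cite{SKFMS26}. They serve only to remove the logarithm from an elementary $O(s\log(1/s))$ bound.

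\subsection{Literature Review}

The Villani condition originates in \cite{Vil09}, and it was applied to \eqref{eq:sde} in \cite{SSJ23}. It was verified for Frobenius-regularized depth-2 nets in \cite{GM22,GJM23}, and \cite{KJM25} derived guarantees for Langevin Monte Carlo in that setting. A different route, for sufficiently wide feedforward nets, is taken in \cite{TGHSS26}. The closest work is \cite{SKFMS26}, which contains the only earlier proof of these theorems known to us. We keep two of its ideas: the squared gradient of the penalty dominates the Villani expression, and the data loss is a bounded perturbation of the penalty.

Spectral gaps of radial log-concave measures were estimated in \cite{Bob03} and sharpened in \cite{BJM16}, which is the result used in \cite{SKFMS26}. The alternative of convexifying a potential inside a ball, and then combining \cite{BE85} with \cite{HS87}, is a standard device; see \cite{MCJFJ19} and, for nonsmooth potentials, \cite{LMS26}. What we add is the explicit clipping, at a level matched to the temperature.

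An equilibrium error of order $s\log(1/s)$ was proved for smooth dissipative losses in \cite{RRT17}. The use of analytic Laplace asymptotics \cite{AGV88} for learning models with degenerate minima is due to Watanabe \cite{Wat09}. We use the formulation of \cite{Lin17}.

\subsubsection{Organization}
Section~\ref{sec:setup} defines the models and lists the classical facts that we quote. Section~\ref{sec:main} states the results, and Section~\ref{sec:villani} proves the Villani condition. Appendix~\ref{app:sde} deduces convergence from the Poincar\'e bound, which is proved in Appendix~\ref{app:poincare}. Appendix~\ref{app:counter} contains the counterexample, on which no other proof depends.

\section{Mathematical Setup}\label{sec:setup}

All norms are Euclidean or Frobenius. We write $x_\pm=\max\{\pm x,0\}$ and $\osc f=\sup f-\inf f$. A function is \emph{coercive} if it tends to $+\infty$ at infinity.

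\begin{definition}[{\bf Villani Condition}]\label{def:villani}
A coercive $f\in C^2(\R^D)$ is a \emph{Villani function} if, for every $s>0$, the function $e^{-2f/s}$ is integrable and $s^{-1}\norm{\nabla f}^2-\Delta f$ is coercive.
\end{definition}

In both models the parameter is $\T=(\T_1,\dots,\T_H)\in(\R^m)^H=\R^D$.

\begin{definition}[{\bf Multi-Head Attention Loss}]\label{def:att}
Let $\T_j=(\bm W_Q^{(j)},\bm W_K^{(j)})$ be a pair of $d\times r$ matrices. Fix a value matrix $\bm W_v\in\R^{d\times d}$ and data $\bm X_i,\bm Y_i\in\R^{N\times d}$ on $N$ tokens, with $\norm{\bm W_v}\le B_w$, $\norm{\bm X_i}\le B_x$ and $\norm{\bm Y_i}\le B_y$. Let $\mathsf S$ act on each row of a matrix by the softmax $\mathsf S_k(z)=e^{\beta z_k}/\sum_le^{\beta z_l}$. Set
\[
\Ld(\T)=\frac1{2n}\sum_{i=1}^n\Bigl\|\bm Y_i-\sum_{j=1}^H\mathsf S\Bigl(\tfrac1{\sqrt d}\bm X_i\bm W_Q^{(j)}(\bm W_K^{(j)})^\top\bm X_i^\top\Bigr)\bm X_i\bm W_v\Bigr\|^2,
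\qquad E=B_y+H\sqrt N B_xB_w .
\]
\end{definition}

\begin{definition}[{\bf Shallow-Net Loss under LoRA}]\label{def:lora}
Let $H=1$ and $\T=(\bm U,\bm V)\in\R^{p\times r}\times\R^{d\times r}$. Fix $\bm W_0\in\R^{p\times d}$, $\alpha\in\R$, $\bm a\in\R^p$ with $\norm{\bm a}\le B_a$, and data $(\bm x_i,y_i)\in\R^d\times\R$ with $|y_i|\le B_y$. Let the activation $\sigma\in C^2(\R)$ satisfy $|\sigma|\le B_\sigma$, with $\sigma'$ and $\sigma''$ bounded. Set
\[
\Ld(\T)=\frac1{2n}\sum_{i=1}^n\Bigl(y_i-\bm a^\top\sigma\bigl((\bm W_0+\tfrac\alpha r\bm U\bm V^\top)\bm x_i\bigr)\Bigr)^2,
\qquad E=B_y+B_aB_\sigma\sqrt p .
\]
\end{definition}

A row-stochastic $N\times N$ matrix has norm at most $\sqrt N$, and $\norm{\sigma(z)}\le B_\sigma\sqrt p$ for $z\in\R^p$. So in both models every residual has norm at most $E$, and
\begin{equation}\label{eq:bounded}
0\le\Ld\le E^2/2 .
\end{equation}

\begin{definition}[{\bf Regularized Loss and Gibbs Measure}]\label{def:V}
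For $\lambda,s>0$ and a profile $\phi:[0,\infty)\to\R$, let
\[
\V(\T)=\Ld(\T)+\frac\lambda{2H}\sum_{j=1}^H\phi(\norm{\T_j}),\qquad \V^\star=\inf\V,\qquad \mu_s\propto e^{-2\V/s}.
\]
\end{definition}

\begin{assumption}[{\bf Admissible Profile}]\label{ass:phi}
(P1) $\phi\in C^2([0,\infty))$ and $\phi'(0)=0$. As $a\to\infty$, (P2) $\phi'(a)/a\to\infty$ and (P3) $\phi''(a)_+/\phi'(a)^2\to0$.
\end{assumption}

The profile $\phi_{\log}(a)=a^2\log(1+a^2)$ is admissible: it is smooth and even, $\phi_{\log}'(a)/a\ge2\log(1+a^2)$, and $\phi_{\log}''(a)=O(\log a)$. So is $a^{2+\eta}$ for every $\eta>0$.

\begin{definition}[{\bf Poincar\'e Constant}]
For a probability measure $\pi$, let $\CP(\pi)$ be the least $C$ with $\Var_\pi(h)\le C\,\E_\pi\norm{\nabla h}^2$ for all $h\in H^1(\pi)$. We write $\CP(e^{-U})$ when $\pi\propto e^{-U}$, and we put $\lambda_s=s/(2\CP(\mu_s))$.
\end{definition}

The explicit Poincar\'e bound uses three textbook facts, all found in \cite[Chapter~4]{BGL14}.
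\begin{enumerate}
\item[(F1)] \emph{Strong convexity} \cite{BL76,BE85}. If $\kappa>0$ and $U(x)-\kappa\norm x^2/2$ is convex, then $\CP(e^{-U})\le1/\kappa$. No smoothness is required \cite[Proposition~3.1]{BL00}.
\item[(F2)] \emph{Bounded perturbation} \cite{HS87}. For bounded measurable $f$, we have $\CP(e^{-U-f})\le e^{\osc f}\,\CP(e^{-U})$.
\item[(F3)] \emph{Products.} $\CP(\pi^{\otimes H})\le\CP(\pi)$.
\end{enumerate}
The next three facts take the place of the results that \cite{SKFMS26} quote from \cite{Vil09,SSJ23}.
\begin{enumerate}
\item[(F4)] If $\V$ is a Villani function, then $\CP(\mu_s)<\infty$ \cite[Theorem~A.1]{Vil09}.
\item[(F5)] If $\V$ is a Villani function, then \eqref{eq:sde} does not explode and its semigroup $P_t$ is reversible for $\mu_s$ \cite[Chapter~2]{Roy07}. Moreover $\norm{P_th-\E_{\mu_s}h}_{L^2(\mu_s)}\le e^{-\lambda_st}\Var_{\mu_s}(h)^{1/2}$ for $h\in L^2(\mu_s)$ \cite[Theorem~4.2.5]{BGL14}.
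\item[(F6)] Let $W\ge0$ be real-analytic and nonconstant on $\R^D$, with a zero inside a closed ball $\Omega$. Then $\int_\Omega e^{-\gamma W}\sim c\,\gamma^{-\theta}(\log\gamma)^q$ as $\gamma\to\infty$, for some $c,\theta>0$ and an integer $q\ge0$ \cite[Theorem~2.10]{Lin17}.
\end{enumerate}

\section{Main Results}\label{sec:main}

We begin with the statement of \cite[Theorems~3.1 and~3.2]{SKFMS26}.

\begin{theorem}[{\bf The Attention and LoRA Losses are Villani Functions}]\label{thm:villani}
For either model, every $\lambda>0$ and every $\phi$ satisfying Assumption~\ref{ass:phi}, the loss $\V$ is a Villani function. Hence, by {\rm(F4)}, $\mu_s$ satisfies a Poincar\'e inequality for every $s>0$.
\end{theorem}

The proof is in Section~\ref{sec:villani}. For the logarithmic profile the constant can be made explicit.

\begin{lemma}[{\bf Poincar\'e Constant of the Logarithmic Penalty}]\label{lem:poincare}
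For every $m\ge1$ and $\tau>0$, the probability measure $\nu_\tau\propto\exp(-\phi_{\log}(\norm x)/\tau)$ on $\R^m$ satisfies $\CP(\nu_\tau)\le\tau+\sqrt\tau$.
\end{lemma}

The proof is in Appendix~\ref{app:poincare}. The lemma yields the following form of \cite[Theorems~3.5 and~3.6]{SKFMS26}.

\begin{theorem}[{\bf Convergence of the SDE for Attention and LoRA}]\label{thm:sde}
Let $\phi=\phi_{\log}$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] For either model and every $s>0$,
\begin{equation}\label{eq:PI}
\CP(\mu_s)\le e^{E^2/s}\Bigl(\frac{Hs}\lambda+\sqrt{\frac{Hs}\lambda}\,\Bigr)\le e^{E^2/s}\Bigl(1+\frac{Hs}{\lambda\log2}\Bigr).
\end{equation}
\item[(ii)] For attention, and for LoRA with real-analytic $\sigma$, there are $A,S>0$, depending only on $\V$, with the following property. Let $\epsilon>0$ and $0<s\le\min\{\epsilon/(2A),S\}$. Start \eqref{eq:sde} from a density $p_0\in L^2(\mu_s^{-1})$, and put $D(s,p_0)=\Var_{\mu_s}(\V)^{1/2}\norm{p_0-\mu_s}_{L^2(\mu_s^{-1})}$. Then $D(s,p_0)<\infty$, and
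\[
\E\,\V(\T_t)-\V^\star\le\epsilon\qquad\text{for all times }\ t\ge\frac1{\lambda_s}\log\frac{2D(s,p_0)}\epsilon .
\]
\item[(iii)] For LoRA with any $\sigma$ as in Definition~\ref{def:lora}, part {\rm(ii)} holds with $s\le\epsilon/(2A)$ replaced by $s\log(1/s)\le\epsilon/(2A)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sde}.

\begin{remark}[{\bf Run-Time}]
The last expression in \eqref{eq:PI} is the bound of \cite{SKFMS26}. At $s=\epsilon/(2A)$ it gives $1/\lambda_s=O(\epsilon^{-1}e^{2AE^2/\epsilon})$, which is their run-time with the constant in the exponent written out. The middle expression improves $\epsilon^{-1}$ to $\epsilon^{-1/2}$.
\end{remark}

\begin{remark}[{\bf The Role of Analyticity}]
The sigmoid, $\tanh$, $\arctan$, $\sin$ and $\cos$ all fall under (ii). If $S$ may depend on $\epsilon$, then (iii) gives the conclusion of (ii) for every $\sigma$. If it may not, that conclusion is false for some smooth $\sigma$, by Proposition~\ref{prop:counter}.
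\end{remark}

\section{Proof of Villani Conditions for Attention and LoRA}\label{sec:villani}

\begin{lemma}[Growth of the Data Term]\label{lem:data}
In either model $\Ld\in C^2$, and $\norm{\nabla\Ld}^2+|\Delta\Ld|\le C\norm\T^2$ for some constant $C$.
\end{lemma}

\begin{proof}
Let $C_b^2$ be the class of $C^2$ functions that are bounded together with their first and second derivatives. It contains the constants and is closed under sums, products and affine substitutions. It contains $\sigma$ by hypothesis. It also contains each $\mathsf S_k$, because $0\le\mathsf S_k\le1$ and the identity $\partial_l\mathsf S_k=\beta\,\mathsf S_k(\delta_{kl}-\mathsf S_l)$ makes every derivative a polynomial in $\mathsf S$.

Hence $\Ld=F\circ Q$ with $F\in C_b^2$, where $Q(\T)$ is the list of products $\bm W_Q^{(j)}(\bm W_K^{(j)})^\top$, or the product $\bm U\bm V^\top$. For each scalar coordinate of $\T$, the derivative $\partial Q$ is linear in $\T$ and $\partial^2Q=0$. So $\partial\Ld=\nabla F\cdot\partial Q=O(\norm\T)$ and $\partial^2\Ld=\nabla^2F[\partial Q,\partial Q]=O(\norm\T^2)$, uniformly on $\R^D$.
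\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:villani}]
Put $c=\lambda/(2H)$. For $x\in\R^m$ write $a=\norm x$ and $\rho(x)=\phi(a)$.

\textbf{(Step 1: Regularity and Confinement.)} For $x\ne0$,
\begin{equation}\label{eq:radial}
\nabla\rho=\frac{\phi'(a)}a\,x,\qquad
\nabla^2\rho=\frac{\phi'(a)}a\,I+\Bigl(\phi''(a)-\frac{\phi'(a)}a\Bigr)\frac{xx^\top}{a^2}.
\end{equation}
By (P1), $\phi'(a)/a\to\phi''(0)$ as $a\to0$, so both expressions extend continuously to the origin. By the mean value theorem $\rho\in C^2$, and thus $\V\in C^2$. By (P2), $\phi(a)-a^2$ is bounded below, and hence so is $\V-c\norm\T^2$. Therefore $\V$ is coercive and $e^{-2\V/s}$ is integrable.

\textbf{(Step 2: The Villani Limit.)} Fix $s>0$ and let $C'=C(1+1/s)$. Lemma~\ref{lem:data} and the inequality $\norm{u+v}^2\ge\frac12\norm u^2-\norm v^2$ give
\[
\frac1s\norm{\nabla\V}^2-\Delta\V\ \ge\ \sum_{j=1}^Hg(\T_j),\qquad
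g(x)\coloneqq\frac{c^2}{2s}\norm{\nabla\rho(x)}^2-c\,\Delta\rho(x)-C'\norm x^2 .
\]
By \eqref{eq:radial}, for large $a$,
\[
g(x)\ge\phi'(a)^2\Bigl[\frac{c^2}{2s}-c\,\frac{\phi''(a)_+}{\phi'(a)^2}-\frac{c\,(m-1)}{a\,\phi'(a)}-\frac{C'a^2}{\phi'(a)^2}\Bigr].
\]
By (P2) and (P3), the bracket tends to $c^2/(2s)$ and $\phi'(a)^2\to\infty$. So $g$ is coercive and, being continuous, bounded below. Since $\max_j\norm{\T_j}\to\infty$ as $\norm\T\to\infty$, the sum $\sum_jg(\T_j)$ is coercive.
\end{proof}

\section{Conclusion}

The architecture enters the proof only through three properties of the data loss. It is a $C_b^2$ function of matrix products, which gives the Villani condition. It lies in $[0,E^2/2]$, which gives the Poincar\'e constant. When it is analytic, the step size can be linear in the target error. The first two properties are lost when the value matrix is trained as well, so our argument does not address that question of \cite{SKFMS26}.

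\begin{thebibliography}{SKFMS26}

\bibitem[AGV88]{AGV88} V.~I. Arnold, S.~M. Gusein-Zade and A.~N. Varchenko. \emph{Singularities of Differentiable Maps, Volume II}. Birkh\"auser, 1988.

\bibitem[BE85]{BE85} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}. Springer, 1985.

\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[BJM16]{BJM16} M.~Bonnefont, A.~Joulin and Y.~Ma. Spectral gap for spherically symmetric log-concave probability measures, and beyond. \emph{J. Funct. Anal.}, 270, 2016.

\bibitem[BL76]{BL76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.

\bibitem[BL00]{BL00} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10, 2000.

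\bibitem[Bob03]{Bob03} S.~G. Bobkov. Spectral gap and concentration for some spherically symmetric probability measures. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2003.

\bibitem[GJM23]{GJM23} P.~Gopalani, S.~Jha and A.~Mukherjee. Global convergence of SGD for logistic loss on two layer neural nets. arXiv:2309.09258.

\bibitem[GM22]{GM22} P.~Gopalani and A.~Mukherjee. Global convergence of SGD on two layer neural nets. arXiv:2210.11452.

\bibitem[HS87]{HS87} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, 46, 1987.

\bibitem[Hu+22]{Hu22} E.~J. Hu et al. LoRA: Low-rank adaptation of large language models. In \emph{ICLR}, 2022.

\bibitem[KJM25]{KJM25} D.~Kumar, S.~Jha and A.~Mukherjee. Langevin Monte-Carlo provably learns depth two neural nets at any size and data. arXiv:2503.10428.

\bibitem[Lin17]{Lin17} S.~Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. \emph{J. Algebr. Stat.}, 8, 2017. Numbering as in arXiv:1003.5338.

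\bibitem[LMS26]{LMS26} I.~Lytras, N.~Makras and S.~Sabanis. The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283.

\bibitem[MCJFJ19]{MCJFJ19} Y.-A. Ma, Y.~Chen, C.~Jin, N.~Flammarion and M.~I. Jordan. Sampling can be faster than optimization. \emph{Proc. Natl. Acad. Sci. USA}, 116, 2019.

\bibitem[Roy07]{Roy07} G.~Royer. \emph{An Initiation to Logarithmic Sobolev Inequalities}. American Mathematical Society, 2007.

\bibitem[RRT17]{RRT17} M.~Raginsky, A.~Rakhlin and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In \emph{COLT}, 2017.

\bibitem[SKFMS26]{SKFMS26} Z.~Sun, D.~Kumar, A.~F. Frangi, A.~Mukherjee and M.~Sun. Convergent stochastic training of multi-headed attention and understanding LoRA. arXiv:2605.07959.

\bibitem[SSJ23]{SSJ23} B.~Shi, W.~J. Su and M.~I. Jordan. On learning rates and Schr\"odinger operators. \emph{J. Mach. Learn. Res.}, 24, 2023. Statements and numbering as in arXiv:2004.06977.

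\bibitem[TGHSS26]{TGHSS26} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.

\bibitem[Vas+17]{Vas17} A.~Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Vil09]{Vil09} C.~Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.}, 202, 2009.

\bibitem[Wat09]{Wat09} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\end{thebibliography}

\appendix

\section{Proof of SDE Convergence}\label{app:sde}

Write $W=\V-\V^\star$ and $\varepsilon(s)=\E_{\mu_s}W$. By Theorem~\ref{thm:villani}, $W$ is coercive and has a zero, and $Z(\gamma)\coloneqq\int_{\R^D}e^{-\gamma W}$ is finite for all $\gamma>0$.

\begin{proof}[Proof of Theorem~\ref{thm:sde}]
\textbf{(Step 1: The Poincar\'e Constant.)} With $\tau=Hs/\lambda$ we have $\mu_s\propto e^{-2\Ld/s}\,\nu_\tau^{\otimes H}$, and $\osc(2\Ld/s)\le E^2/s$ by \eqref{eq:bounded}. So (F2), (F3) and Lemma~\ref{lem:poincare} give the first inequality in \eqref{eq:PI}. The second holds because $\sqrt\tau\le1+\tau/4$ and $5/4<1/\log2$. This proves (i).

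\textbf{(Step 2: Approach to Equilibrium.)} Since $\E_{\mu_s}e^{W/s}=Z(1/s)/Z(2/s)$ is finite, $W\in L^2(\mu_s)$. By Cauchy--Schwarz and (F5),
\begin{equation}\label{eq:mix}
\bigl|\E\,W(\T_t)-\varepsilon(s)\bigr|=\Bigl|\int\bigl(P_tW-\varepsilon(s)\bigr)(p_0-\mu_s)\,d\T\Bigr|\le D(s,p_0)\,e^{-\lambda_st}.
\end{equation}
At the stated times this is at most $\epsilon/2$. It remains to show that $\varepsilon(s)\le\epsilon/2$.

\textbf{(Step 3: The Error at Equilibrium.)} Jensen's inequality, applied to $\E_{\mu_s}e^{W/s}$, gives
\begin{equation}\label{eq:jensen}
\varepsilon(s)\le s\log\frac{Z(1/s)}{Z(2/s)} .
\end{equation}
Let $s\le1/2$. Then $Z(1/s)\le Z(1)$. Also $W=O(s)$ on the ball of radius $s$ around a zero, so $Z(2/s)\ge c\,s^D$ for some $c>0$. Hence $\varepsilon(s)\le As\log(1/s)$ for some $A$, which proves (iii).

In case (ii), $W$ is real-analytic. Choose a ball $\Omega$ outside which $W\ge1$. For $\gamma\ge1$ its exterior contributes at most $e^{1-\gamma}Z(1)$ to $Z(\gamma)$. So (F6) gives $Z(1/s)/Z(2/s)\to2^\theta$ as $s\to0$. By \eqref{eq:jensen} there are $A,S>0$ with $\varepsilon(s)\le As$ for $s\le S$, which proves (ii).
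\end{proof}

\section{Bounding the Poincar\'e Constant}\label{app:poincare}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
Put $b=\sqrt\tau$, $\delta=\log(1+b)$ and $k(u)=u\,(\log(1+u)-\delta)$ for $u\ge0$. Then
\[
\phi_{\log}(\norm x)=\underbrace{\delta\norm x^2+k_+(\norm x^2)}_{\text{the clipped penalty}}\ -\ k_-(\norm x^2).
\]
Since $k''(u)=(1+u)^{-1}+(1+u)^{-2}>0$, the function $k_+$ is convex. It is nonnegative and vanishes at $0$, so it is also nondecreasing. Hence $k_+(\norm x^2)$ is convex in $x$, and (F1) applies to the clipped penalty divided by $\tau$, with $\kappa=2\delta/\tau$.

Since $\log(1+u)$ is increasing and $1$-Lipschitz, $0\le k_-(u)\le u\,(b-u)_+\le b^2/4=\tau/4$. Now (F2), together with $e^{1/4}<2$ and $\delta\ge b/(1+b)$, gives
\[
\CP(\nu_\tau)\le e^{1/4}\,\frac\tau{2\delta}\le\frac{\tau(1+b)}b=\tau+\sqrt\tau .\qedhere
\]
\end{proof}

\section{A Smooth Activation for Which a Linear Step Size Fails}\label{app:counter}

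Proposition~3.2 of \cite{SSJ23}, quoted as Proposition~5 in \cite{SKFMS26}, asserts that $\varepsilon(s)=O(s)$ for every smooth Villani function. The following example shows why we have not used it.

\begin{proposition}\label{prop:counter}
There is a LoRA model as in Definition~\ref{def:lora}, with $\sigma\in C^\infty$ and $\phi=\phi_{\log}$, for which $\varepsilon(s)/s$ is unbounded as $s\to0$. For this model no $A,S>0$ have the property in Theorem~\ref{thm:sde}{\rm(ii)}.
\end{proposition}

\begin{proof}
The second claim follows from the first on taking $\epsilon=2As$ and letting $t\to\infty$ in \eqref{eq:mix}.

\textbf{(Step 1: A Necessary Condition.)} Suppose that $\varepsilon(s)\le Ks$ for all small $s$, and put $h=2Ks$. Markov's inequality gives $\mu_s(W\le h)\ge1/2$. So for all small $h$,
\begin{equation}\label{eq:doubling}
\vol\{W\le h\}\ge\tfrac12Z(2/s)\ge\tfrac12e^{-12K}\vol\{W\le3h\}.
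\end{equation}

\textbf{(Step 2: A Smooth Staircase.)} Let $\chi$ be smooth, even and nondecreasing on $[0,\infty)$, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Define
\[
G(z)=\sum_{j\ge1}e^{-j!}\,\chi\bigl(j!\,(z-1)\bigr).
\]
Every differentiated series converges uniformly, so $G$ is smooth. It is nondecreasing in $|z-1|$, vanishes only at $1$, and is constant for $|z-1|\ge2$. On $2/(j+1)!\le|z-1|\le1/j!$ it takes a constant value, which we call $2h_j$. Then $h_j\to0$ and
\begin{equation}\label{eq:stairs}
\vol\{G\le h_j\}\le\frac4{(j+1)!},\qquad \vol\{G\le2h_j\}\ge\frac2{j!}.
\end{equation}

\textbf{(Step 3: The Model.)} Let $f(z)=z\log(1+z)$. Let $\psi:\R\to[0,1]$ be smooth, compactly supported in $(0,2)$ and equal to $1$ near $1$. Extend $\psi f$ by zero and put $\sigma=\sqrt{2(3+G-\psi f)}$. As $f(2)<3$, this function is smooth, and it is constant outside a compact set.

Take $p=d=r=n=1$, $\bm x_1=\bm a=1$, $y_1=0$, $\bm W_0=0$ and $\alpha=\lambda=2$. For $\T=(u,v)$ write $z=2uv$ and $w=u-v$, so that $u^2+v^2=z+w^2$. Then
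\[
\V-3=G(z)+f(z+w^2)-\psi(z)f(z).
\]
This is nonnegative and vanishes exactly at the two points $u=v=\pm1/\sqrt2$, so it equals $W$. By coercivity, its small sublevel sets lie near these points. There $(z,w)$ are smooth local coordinates, and $w^2\le W-G(z)\le2w^2$ because $1<f'(1)<2$. Hence there are $c,C>0$ such that, for small $h$,
\[
\vol\{W\le h\}\le C\sqrt h\,\vol\{G\le h\},\qquad \vol\{W\le3h\}\ge c\sqrt h\,\vol\{G\le2h\}.
\]
By \eqref{eq:stairs}, the ratio $\vol\{W\le3h_j\}/\vol\{W\le h_j\}$ tends to infinity, which contradicts \eqref{eq:doubling}.
\end{proof}

\end{document}
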